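\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\ket}[1]{\left|{#1}\right\rangle}
\newcommand{\bra}[1]{\left\langle{#1}\right|}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}\nolimits}
\newcommand{\Span}{\mathop{\mathrm{span}}\nolimits}
\def\Complex{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Output dimension of quantum channels with generic noncommutative graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how large the output of a quantum channel must be
if its noncommutative graph is a prescribed
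$s$-dimensional operator system on $\Complex^d$.
For $k=\lceil\sqrt{s}\,\rceil\le 2d/7$,
we prove that almost every such graph requires
an output of dimension at least $k(d-k)+1$.
This value is attained on an open set of graphs when $s$ is a perfect square,
and it is attained up to an additive $k$ otherwise.
For $s\le(1-\epsilon)d^2$ with $\epsilon>0$ fixed,
we prove that the least output dimension of almost every graph
has order $d\sqrt{s}$.
We also examine the result of Park and Lee that
no qubit channel has a three-dimensional graph.
For channels from $\Complex^d$ to $\Complex^d$ with $d\ge3$,
every dimension from $1$ to $d^2$ occurs,
but the graphs of dimension $s$ that occur form a null set
whenever $2\le s\le d^2-4d^{4/3}$.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
When messages must be decoded with certainty,
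what matters about a channel is which of its inputs
can be confused~\cite{Shannon56}.
For a quantum channel with Kraus operators $E_a$,
this is recorded by the {\em noncommutative graph}
$S=\Span\{E_a^\dagger E_b\}$,
which determines the zero-error classical capacities
with and without shared entanglement~\cite{DSW13}.
The space $S$ contains the identity and is closed under the adjoint.
Conversely, every space with these two properties
is the graph of some channel~\cite{Duan09,CCH11},
provided that the output system may be chosen freely.

A fixed output system excludes some graphs.
Park and Lee~\cite{PL16} proved that one use of a qubit channel,
assisted by quantum non-signalling correlations~\cite{DW16},
carries exactly $4/\dim S$ messages without error.
The longest step of their proof shows that
a nonunital qubit channel has $\dim S=4$,
and it follows that no qubit channel has $\dim S=3$.
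Thus a whole family of graphs on $\Complex^2$
needs an output larger than the input.

Levene, Paulsen, and Todorov~\cite{LPT18} introduced
the {\em quantum complexity} $\gamma(S)$,
the least output dimension of a channel with graph $S$,
and showed that it bounds the zero-error capacity from above.
They also gave a graph on $\Complex^2$ with $\gamma(S)=3$.
For an $s$-dimensional graph on $\Complex^d$,
Shirokov and Shulman~\cite[Proposition~2]{SS15} had constructed
a channel which shows that
\begin{equation}\label{eq:SS}
\gamma(S)\le dk, \qquad k=\lceil\sqrt{s}\,\rceil .
\end{equation}
In the other direction,
the general lower bounds of Ref.~\cite{LPT18},
namely the independence number and the quantum subcomplexity,
never exceed $d$.
Counting parameters does no better.
The channels with output dimension $m$ have $d^2(m^2-1)$ real parameters,
which is already as many as the graphs have when $m^2\ge s$.
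We know of no earlier lower bound in general dimension
that exceeds $d$ and holds for almost every graph.

Here we show that Eq.~(\ref{eq:SS}) is close to optimal
for almost every graph whose dimension is not too close to $d^2$.
If $k\le 2d/7$, then almost every $S$ satisfies
\[
dk-k^2+1\le\gamma(S)\le dk .
\]
The lower bound is attained on an open set when $s=k^2$,
and for other $s$ it cannot be raised by more than $k$.
If $s\le(1-\epsilon)d^2$, then almost every $S$ satisfies
$\gamma(S)>\epsilon^{3/2}d\sqrt{s}/12$.

The difficulty comes from channels with many Kraus operators
whose products $E_a^\dagger E_b$ satisfy many linear relations.
We pass to a semistable subspace of the Kraus operator space
and balance it by the method of Kempf and Ness~\cite{KN79}.
A trace computation then bounds the number of parameters,
whatever the relations are.
The use of balanced metrics to control a tensor product
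goes back to proofs that semistability is preserved
by tensor products~\cite{Totaro94}.
Dimension counts for generic tensors appear,
for a different parameter, in Ref.~\cite{DMZ22}.

Section~\ref{sec:generic} proves the lower bounds
and gives the matching construction.
Section~\ref{sec:qubit} returns to channels
with equal input and output dimensions.
Section~\ref{sec:conclusion} lists the cases that remain open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The output dimensions required by generic noncommutative graphs}
\label{sec:generic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout this section, $1\le s\le d^2$ and
\[
k=\lceil\sqrt{s}\,\rceil,\qquad
\ell=\lfloor\sqrt{s}\rfloor,\qquad
c=d^2-s .
\]
Let $\cH_d$ be the real space of Hermitian $d\times d$ matrices
with the Hilbert--Schmidt inner product.
We write $\Tr_1$ and $\Tr_2$ for the partial traces
over the first and second tensor factors.

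A graph $S$ is determined by its Hermitian part $S_h=S\cap\cH_d$.
Hence the set $\cG_{d,s}$ of $s$-dimensional graphs on $\Complex^d$
is the set of $s$-dimensional real subspaces of $\cH_d$ that contain $I$.
This is a real Grassmannian,
and ``almost every'' refers to its invariant probability measure.

We use the following facts about semialgebraic sets~\cite[Chapter~2]{BCR98}.
A set defined by polynomial inequalities and real quantifiers is semialgebraic.
Such a set is a finite union of smooth manifolds,
and its dimension is the largest of their dimensions.
A semialgebraic map does not increase dimension,
and the dimension of its domain is at most
that of its image plus the largest dimension of a fibre.
In particular, a semialgebraic subset of $\cG_{d,s}$
with empty interior is a null set.

\subsection{Semistable subspaces}
\label{subsec:semistable}
We begin with the form of semistability that we need.

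\begin{Def}\label{Def:semistable}
The {\em slope} of a subspace $A\subset\Complex^j\otimes\Complex^d$
is $q=(\dim A)/j$.
The subspace is {\em semistable} if
\[
\dim\bigl(A\cap(U\otimes\Complex^d)\bigr)\le q\dim U
\]
for every subspace $U\subset\Complex^j$.
\end{Def}

The next lemma is an instance of the Hilbert--Mumford criterion
and the Kempf--Ness theorem~\cite{KN79}.
We include a proof.

\begin{Lem}\label{Lem:balance}
Let $A$ be semistable with slope $q>0$, and let $\delta>0$.
There is an invertible $j\times j$ matrix $g$ such that
the projection $P$ onto $(g\otimes I)A$ satisfies
$\Tr_2P\ge(q-\delta)I$.
\end{Lem}
\begin{proof}
Let $\omega$ be the exterior product of a basis of $A$.
An invertible $j\times j$ matrix $g$ acts on $\omega$ through $g\otimes I$.
We first show that $\|g\omega\|$ is bounded away from zero for $\det g=1$.

Suppose that $\|g_r\omega\|\to0$ with $\det g_r=1$.
Take singular value decompositions $g_r=U_rD_rV_r$, where
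\[
D_r=\mathrm{diag}(e^{w_1},\dots,e^{w_j}),\quad
w_1\le\dots\le w_j,
\]
and $\sum_a w_a=0$.
The numbers $w_a$ depend on $r$.
After passing to a subsequence, $V_r$ converges to a unitary $V$.
The subspace $A'=(V\otimes I)A$ is semistable, so
\[
n_a=\dim\bigl(A'\cap(\Span\{\ket1,\dots,\ket a\}\otimes\Complex^d)\bigr)
\]
satisfies $n_a\le qa$, with $n_0=0$ and $n_j=qj$.

Order the product basis lexicographically,
and choose a basis of $A'$ whose vectors have
their last nonzero coordinates in distinct positions.
Exactly $n_a-n_{a-1}$ of these positions have first index $a$.
The coordinate $z$ of $V\omega$ that belongs to this set of positions
is nonzero, since the corresponding minor is triangular.
The matrix $D_r$ multiplies that coordinate by the exponential of
\begin{align*}
\sum_a w_a(n_a-n_{a-1})
&=w_jn_j-\sum_{a<j}(w_{a+1}-w_a)n_a\\
&\ge q\sum_a w_a=0 .
\end{align*}
Hence $\liminf_r\|g_r\omega\|\ge|z|>0$, a contradiction.

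The closure of $\{g\omega:\det g=1\}$ therefore contains
a vector $\omega_*\ne0$ of least norm.
It is a limit of decomposable vectors,
so it is the exterior product of a basis of some subspace.
The projection $P_*$ onto that subspace
is a limit of projections onto subspaces $(g\otimes I)A$.
For a traceless $C\in\cH_j$, minimality gives
\[
0=\frac{\mathrm{d}}{\mathrm{d}\tau}
\ln\|e^{\tau C}\omega_*\|\,\Big|_{\tau=0}
=\Tr\bigl[P_*(C\otimes I)\bigr].
\]
Thus $\Tr_2P_*=qI$, and the lemma follows by continuity.
\end{proof}

Balancing shows that many Hermitian forms remain linearly independent
when they are restricted to a semistable subspace.

\begin{Lem}\label{Lem:restriction}
Let $A\subset\Complex^j\otimes\Complex^d$ be semistable with slope $q$,
and let $P$ be the projection onto $A$.
For every real subspace $L\subset\cH_j$,
\begin{equation}\label{eq:restriction}
\dim\bigl(P(L\otimes\cH_d)P\bigr)\ge q^2\dim L .
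\end{equation}
\end{Lem}
\begin{proof}
We may assume that $q>0$. Let $0<\delta<q$.
The left-hand side is the dimension of the space of Hermitian forms on $A$
obtained by restricting $L\otimes\cH_d$.
It is unchanged when $A$ and $L$ are replaced by
$(g\otimes I)A$ and $(g^{-1})^\dagger Lg^{-1}$.
By Lemma~\ref{Lem:balance}, we may thus assume that
$\rho=\Tr_2P\ge(q-\delta)I$.

Let $\{C_l\}$ and $\{X_\mu\}$ be orthonormal bases of $L$ and $\cH_d$.
The map $Y\mapsto PYP$ on $L\otimes\cH_d$ is a contraction,
so its rank is at least the sum of its squared singular values.
Since
$\sum_\mu(I\otimes X_\mu)P(I\otimes X_\mu)=\rho\otimes I$,
this sum is
\begin{align*}
\sum_{l,\mu}\|P(C_l\otimes X_\mu)P\|_2^2
&=\sum_l\Tr(\rho\,C_l\,\rho\,C_l)\\
&\ge(q-\delta)^2\dim L .
\end{align*}
Letting $\delta\to0$ gives Eq.~(\ref{eq:restriction}).
\end{proof}

\subsection{Lower bounds for almost every graph}
\label{subsec:lower}
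Let $H=\sum_{a,b}\ket a\bra b\otimes H_{ab}$
be a nonzero Hermitian operator on $\Complex^j\otimes\Complex^d$.
Regard it as an element of the real tensor product $\cH_j\otimes\cH_d$,
and write $H=\sum_{l=1}^tC_l\otimes G_l$ with $t$ as small as possible.
The number $t$ is the {\em operator Schmidt rank} of $H$.
Let $L(H)$ and $R(H)$ be the real spans of the $C_l$ and of the $G_l$.
Both have dimension $t$,
and the complex span of $R(H)$ is $\Span\{H_{ab}\}$.

Define $\cX(j,n,t)$ as the set of nonzero $H\ge0$ on
$\Complex^j\otimes\Complex^d$ which have operator Schmidt rank $t$
and whose kernel is semistable of dimension $n$.
This set is semialgebraic.

\begin{Lem}\label{Lem:dimension}
If $\cX(j,n,t)$ is nonempty and $q=n/j$, then
\[
\dim\cX(j,n,t)\le t\,(d^2+j^2-t-q^2).
\]
\end{Lem}
\begin{proof}
Take a smooth manifold of largest dimension in $\cX(j,n,t)$
and a point $H$ on it.
Let $P$ be the projection onto $\ker H$.
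Each tangent vector $Y$ at $H$ is the derivative at $\tau=0$
of a curve $H(\tau)$ in $\cX(j,n,t)$.

The curve lies in the manifold of tensors of rank $t$
in $\cH_j\otimes\cH_d$.
So $Y$ belongs to the tangent space of that manifold,
\[
T=L(H)\otimes\cH_d+\cH_j\otimes R(H),
\]
which has dimension $t(d^2+j^2-t)$.
For $\ket v\in\ker H$, the nonnegative function
$\bra vH(\tau)\ket v$ vanishes at $\tau=0$,
and so does its derivative.
Hence $PYP=0$.
The tangent space thus has dimension at most $\dim T-\dim(PTP)$.
Since $T\supset L(H)\otimes\cH_d$,
Lemma~\ref{Lem:restriction} gives $\dim(PTP)\ge q^2t$.
\end{proof}

We next compare this count with the number of conditions
that $R(H)\subset S$ imposes on $S$.

\begin{Lem}\label{Lem:generic}
Almost every $S\in\cG_{d,s}$ has the following property.
If $j\le d$, $H\in\cX(j,n,t)$, and $R(H)\subset S$, then
\begin{equation}\label{eq:slope}
(n/j)^2<s+j^2-t .
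\end{equation}
\end{Lem}
\begin{proof}
We first work in the Grassmannian of all
$s$-dimensional real subspaces $V\subset\cH_d$,
whether or not they contain $I$.
Its dimension is $sc$.
Let $\cB$ be the set of those $V$ which contain $R(H)$
for some $H\in\cX(j,n,t)$,
where $j\le d$ and Eq.~(\ref{eq:slope}) fails.
Only finitely many triples $(j,n,t)$ are involved, and all have $t\le s$.
In particular, $\cB$ is semialgebraic.

For such a triple, Lemma~\ref{Lem:dimension} gives $\dim\cX(j,n,t)\le tc$.
Normalizing by $\Tr H=1$ lowers the dimension by one
and does not change $R(H)$.
For a fixed $H$, the subspaces $V\supset R(H)$
form a Grassmannian of dimension $(s-t)c$.
Hence
\[
\dim\cB\le tc-1+(s-t)c<sc,
\]
and $\cB$ has empty interior.

For an invertible $d\times d$ matrix $g$,
the map $H\mapsto(I\otimes g)H(I\otimes g)^\dagger$ preserves $\cX(j,n,t)$.
So $\cB$ is invariant under $V\mapsto gVg^\dagger$.
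Suppose that $\cB$ contains a neighbourhood of $S_h$ in $\cG_{d,s}$.
If $V$ is any subspace close to $S_h$,
then the orthogonal projection $Q$ of $I$ onto $V$ is close to $I$.
The subspace $Q^{-1/2}VQ^{-1/2}$ contains $I$ and is close to $S_h$,
so it lies in $\cB$.
By invariance, $V\in\cB$.
This is impossible, since $\cB$ has empty interior.
Therefore $\cB\cap\cG_{d,s}$ has empty interior in $\cG_{d,s}$,
and it is a null set.
\end{proof}

For a complex linear space $K$ of $m\times d$ matrices, write
$K^\dagger K=\Span\{E^\dagger F:E,F\in K\}$.
The following proposition has no semistability assumption.

\begin{Prop}\label{Prop:key}
For almost every $S\in\cG_{d,s}$, the following holds for all $m$.
If $K$ is a nonzero space of $m\times d$ matrices
with $K^\dagger K\subset S$, then
\begin{equation}\label{eq:key}
m>j\left(d-\sqrt{s+j^2-t}\right),
\end{equation}
where $j=\dim K$ and $t=\dim K^\dagger K$.
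\end{Prop}
\begin{proof}
Let $S$ have the property in Lemma~\ref{Lem:generic}.
Since $t\le s$, the right-hand side of Eq.~(\ref{eq:key})
is negative when $j>d$.
So we assume that $j\le d$.

For a subspace $U\subset K$, let $n(U)$ be the dimension of the kernel of
\begin{equation}\label{eq:evaluation}
U\otimes\Complex^d\to\Complex^m,\qquad E\otimes v\mapsto Ev .
\end{equation}
Choose $U\ne0$ so that $q=n(U)/\dim U$ is as large as possible.
Let $E_1,\dots,E_{j'}$ be a basis of $U$, and put
\[
H=\sum_{a,b=1}^{j'}\ket a\bra b\otimes E_a^\dagger E_b .
\]
Then $H\ge0$ and $H\ne0$.
When $U$ is identified with $\Complex^{j'}$ by this basis,
$\ker H$ is the kernel of the map~(\ref{eq:evaluation}).
By the choice of $U$, it is semistable with slope $q$.
The operator Schmidt rank of $H$ is $t'=\dim U^\dagger U$,
and $R(H)\subset S$.
Lemma~\ref{Lem:generic} gives $q^2<s+j'^2-t'$.

The number $j'^2-t'$ is the dimension of the space of linear relations
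among the products $E_a^\dagger E_b$.
Extending the basis of $U$ to a basis of $K$ keeps all these relations,
so $j'^2-t'\le j^2-t$.
We conclude that
\[
jd-m\le n(K)\le jq<j\sqrt{s+j^2-t}. \qedhere
\]
\end{proof}

\begin{Thm}\label{Thm:lower}
Almost every $S\in\cG_{d,s}$ satisfies the following.

(i) For every integer $j$ with $1\le j\le k$,
\begin{equation}\label{eq:anyj}
\gamma(S)>j\left(d-\sqrt{s+j^2-1}\right).
\end{equation}

(ii) $\gamma(S)>c\,\min\{\sqrt s,\sqrt c\}/(12d)$.

(iii) If $k\le2d/7$, then $\gamma(S)\ge k(d-k)+1$.
\end{Thm}
\begin{proof}
Let $S$ have the property in Proposition~\ref{Prop:key}.
Consider any channel with graph $S$ and output dimension $m$.
Let $K$ be the span of its Kraus operators, and let $r=\dim K$.
Since $K^\dagger K=S$, we have $r^2\ge s$, and so $r\ge k$.
Applying Eq.~(\ref{eq:key}) to a $j$-dimensional subspace of $K$,
for which $t\ge1$, we obtain
\begin{equation}\label{eq:sub}
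m>j\left(d-\sqrt{s+j^2-1}\right),\qquad 1\le j\le r .
\end{equation}
This proves (i).

For (ii), take $j=\min\{k,\lfloor\sqrt{1+c/2}\rfloor\}$.
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
we have $j\ge\min\{\sqrt s,\sqrt c\}/3$.
Moreover, $s+j^2-1\le d^2-c/2$,
and $d-\sqrt{d^2-c/2}\ge c/(4d)$.
So (ii) follows from (i).

For (iii), we distinguish two cases.

(Case 1) $r\le2k$.
Apply Eq.~(\ref{eq:key}) to $K$ itself, with $j=r$ and $t=s$.
Since $d\ge3k\ge r+k$,
\begin{align*}
m>r(d-r)&=k(d-k)+(r-k)(d-r-k)\\
&\ge k(d-k).
\end{align*}

(Case 2) $r>2k$.
Apply Eq.~(\ref{eq:sub}) with $j=2k$.
Since $s\le k^2$ and $d\ge7k/2>(2\sqrt5-1)k$,
\[
m>2k\bigl(d-\sqrt5\,k\bigr)\ge k(d-k).
\]
In both cases, the integer $m$ is at least $k(d-k)+1$.
\end{proof}

If $c\ge\epsilon d^2$, then $\min\{\sqrt s,\sqrt c\}\ge\sqrt{\epsilon s}$.
Together with Eq.~(\ref{eq:SS}),
part (ii) therefore gives the order of $\gamma(S)$.

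\begin{Cor}\label{Cor:order}
Let $0<\epsilon<1$ and $s\le(1-\epsilon)d^2$.
For almost every $S\in\cG_{d,s}$,
\[
\frac{\epsilon^{3/2}}{12}\,d\sqrt s<\gamma(S)\le2d\sqrt s .
\]
\end{Cor}

\subsection{An open set of graphs with small output dimension}
\label{subsec:upper}
To see how far Theorem~\ref{Thm:lower}(iii) can be improved,
we construct a channel that can follow every small perturbation of its graph.
The transversality condition in the proof
is known in semidefinite programming as primal nondegeneracy~\cite{AHO97}.

\begin{Prop}\label{Prop:open}
Suppose that $(d-\ell)^2\ge s-\ell^2$.
There is a nonempty open subset of $\cG_{d,s}$ on which
\[
\gamma(S)\le k(d-\ell)+1 .
\]
\end{Prop}
\begin{proof}
Put $m=k(d-\ell)+1$.
Suppose that $H\ge0$ on $\Complex^k\otimes\Complex^d$
has rank $m$ and satisfies $\Tr_1H=I$.
Then $H_{ab}=E_a^\dagger E_b$ for some $m\times d$ matrices $E_a$.
These are the Kraus operators of a channel with graph $\Span\{H_{ab}\}$.
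So it suffices to find such an $H$ for each graph in an open set.

We first construct one example.
Write $\Complex^d=\Complex^\ell\oplus\Complex^{d-\ell}$, and let
$\ket\Phi=\sum_{a=1}^\ell\ket a\ket a\in\Complex^k\otimes\Complex^\ell$.
Put
\begin{equation}\label{eq:H0}
H_0=\ket\Phi\bra\Phi\oplus H',
\end{equation}
with $H'$ on $\Complex^k\otimes\Complex^{d-\ell}$ chosen as follows.
If $s=\ell^2$, take $H'=I/k$.
Otherwise $k=\ell+1$ and $0\le s-\ell^2-1<2\ell$.
By assumption, we can choose traceless
$G_1,\dots,G_{2\ell}\in\cH_{d-\ell}$
such that the first $s-\ell^2-1$ are linearly independent
and the others are zero.
With $Z_a=G_{2a-1}+\mathrm{i}G_{2a}$, take
\[
H'=\frac Ik+\eta\sum_{a=1}^\ell
\left(\ket a\bra k\otimes Z_a+\ket k\bra a\otimes Z_a^\dagger\right),
\]
where $\eta>0$ is small enough that $H'>0$.

In both cases $H_0\ge0$ has rank $m$, and $\Tr_1H_0=I$.
Let $S_0$ be the span of its blocks.
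The blocks with $a,b\le\ell$ compress to
the matrix units $\ket a\bra b$ on $\Complex^\ell$.
The remaining blocks compress to zero there,
and they span a space of dimension $s-\ell^2$.
Hence $S_0\in\cG_{d,s}$.

Let $P$ be the projection onto $A=\ker H_0$,
which is the orthogonal complement of $\ket\Phi$
in $\Complex^k\otimes\Complex^\ell$.
Let $\cH_k^0$ be the traceless part of $\cH_k$.
We claim that $P(\cH_k^0\otimes(S_0)_h)P$
contains every Hermitian operator on $A$.
Indeed, let $N$ be a Hermitian operator supported on $A$
and orthogonal to $\cH_k^0\otimes(S_0)_h$.
The compressions of $(S_0)_h$ to $\Complex^\ell$ fill $\cH_\ell$,
so $N=I\otimes X$ for some $X\in\cH_\ell$.
Then $N\ket\Phi=0$ forces $X=0$, which proves the claim.

For $S\in\cG_{d,s}$, let $\pi_S$ be
the orthogonal projection of $\cH_d$ onto $S_h$.
For $Y\in\cH_k^0\otimes\cH_d$, define
\[
H(S,Y)=I/k+(\mathrm{id}\otimes\pi_S)Y .
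\]
Its blocks lie in $S$, and $\Tr_1H(S,Y)=I$.
With $Y_0=H_0-I/k$, we have $H(S_0,Y_0)=H_0$.
Near $(S_0,Y_0)$, the compression of $H(S,Y)$ to $A^\perp$
is positive definite.
Let $\Sigma(S,Y)$ be its Schur complement, a Hermitian operator on $A$.

The map $\Sigma$ is smooth and vanishes at $(S_0,Y_0)$.
Its derivative in $Y$ at this point is
\[
\dot Y\mapsto P\bigl[(\mathrm{id}\otimes\pi_{S_0})\dot Y\bigr]P,
\]
which is surjective by the claim.
By the implicit function theorem,
there is a continuous map $S\mapsto Y(S)$ near $S_0$
with $Y(S_0)=Y_0$ and $\Sigma(S,Y(S))=0$.
Then $H(S,Y(S))$ is positive semidefinite of rank $m$.
For $S$ close to $S_0$, it still has $s$ linearly independent blocks,
so its blocks span $S$.
\end{proof}

The assumption of Proposition~\ref{Prop:open} holds when $k\le2d/7$,
since then $(d-\ell)^2\ge k^2\ge s$.
Combining it with Theorem~\ref{Thm:lower}(iii) gives our main result.

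\begin{Thm}\label{Thm:threshold}
Let $\gamma_*(d,s)$ be the least $m$ for which
the graphs of channels from $\Complex^d$ to $\Complex^m$
cover a subset of $\cG_{d,s}$ of positive measure.
If $k\le2d/7$, then
\[
k(d-k)+1\le\gamma_*(d,s)\le k(d-\ell)+1 .
\]
In particular, $\gamma_*(d,k^2)=k(d-k)+1$ for $1\le k\le2d/7$.
\end{Thm}

\begin{Rem}\label{Rem:Hamming}
We state Theorem~\ref{Thm:threshold} as a threshold
because $\gamma$ need not be constant almost everywhere.
This follows from the argument behind the quantum Hamming bound~\cite{EM96}.
Take $d=7$ and $s=4$, so that $\gamma_*(d,s)=11$.
Let $\Pi$ be a projection of rank $6$.
The operators $X$ with $\Pi X\Pi=(\Tr X/7)\Pi$
form a graph of dimension at least $13$.
Let $S_1$ be a four-dimensional graph inside it.

If $S_1$ were a limit of graphs with $\gamma\le11$,
compactness would give $11\times7$ matrices $E_1,E_2$ with
$\Tr E_a^\dagger E_b=7\delta_{ab}$ and $E_a^\dagger E_b\in S_1$.
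Then $E_1\Pi$ and $E_2\Pi$ would have
orthogonal six-dimensional ranges in $\Complex^{11}$, which is impossible.
So $\gamma\ge12$ on a neighbourhood of $S_1$.
\end{Rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Relations to the missing dimension for qubit channels}
\label{sec:qubit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
We now consider channels from $\Complex^d$ to $\Complex^d$.
For $d=2$, their graphs have dimension $1$, $2$, or $4$~\cite{PL16}.
Such a gap occurs in no higher dimension.

\begin{Prop}\label{Prop:all}
Let $d\ge3$ and $1\le s\le d^2$.
Some channel from $\Complex^d$ to $\Complex^d$
has a noncommutative graph of dimension $s$.
\end{Prop}
\begin{proof}
For $s\le d$, take as Kraus operators
$s$ nonzero, mutually orthogonal projections with sum $I$.

For $s=d+1$, apply Proposition~\ref{Prop:open} on $\Complex^3$
to obtain a qutrit channel with a four-dimensional graph.
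Extend its Kraus operators by zero to $\Complex^d$,
and add the rank-one projections onto the other $d-3$ basis vectors.

For larger $s$, we use Kraus operators $\ket{\psi_x}\bra{v_x}$
with $1\le x\le N$,
where the $\ket{\psi_x}$ are unit vectors and $\sum_x\ket{v_x}\bra{v_x}=I$.
Consider an ordinary graph on $N$ vertices with $e\ge1$ edges.
Let $\Gamma$ be its adjacency matrix, with least eigenvalue $-\lambda<0$.
The matrix $I+\Gamma/\lambda$ is singular and positive semidefinite,
so it is the Gram matrix of unit vectors $\ket{\psi_x}\in\Complex^{N-1}$.
The noncommutative graph of the resulting channel is
\[
\Span\{\ket{v_x}\bra{v_y}: x=y\text{ or }\Gamma_{xy}=1\}.
\]

First let $N=d$, and let $\{\ket{v_x}\}$ be an orthonormal basis.
This gives the dimensions $d+2e$ for $1\le e\le\binom d2$.

Next let $N=d+1$, and write $\Complex^d=\Complex^2\oplus\Complex^{d-2}$.
For $x=1,2,3$, put
\[
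\ket{v_x}=\sqrt{\tfrac23}
\left(\cos\tfrac{2\pi x}3\ket0+\sin\tfrac{2\pi x}3\ket1\right),
\]
and let the other $\ket{v_x}$ be an orthonormal basis of $\Complex^{d-2}$.
Choose edges that avoid the vertex $3$ and the pair $\{1,2\}$.
The vectors $\ket{v_x}$ with $x\ne3$ form a basis of $\Complex^d$,
so they contribute $d+2e$ independent operators.
Since $\ket{v_3}=-\ket{v_1}-\ket{v_2}$,
the operator $\ket{v_3}\bra{v_3}$ involves $\ket{v_1}\bra{v_2}$
and contributes one more.
This gives the dimensions $d+1+2e$ for $1\le e\le\binom d2-1$.
The two families cover all $s$ with $d+2\le s\le d^2$.
\end{proof}

Although every dimension occurs,
almost no graph does in the following range of $s$.

\begin{Cor}\label{Cor:null}
Suppose that
\[
2\le s\le\max\{d^2/4-3,\ d^2-4d^{4/3}\}.
\]
Then the $s$-dimensional graphs of channels
from $\Complex^d$ to $\Complex^d$ form a null set in $\cG_{d,s}$.
\end{Cor}
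\begin{proof}
We show that $\gamma(S)>d$ for almost every $S$.
If $s\le d^2/4-3$, this is Eq.~(\ref{eq:anyj}) with $j=2$.

Otherwise $s\ge2$ and $d^2/4-3<s\le d^2-4d^{4/3}$,
which forces $d\ge10$.
Put $x=d^{2/3}$ and $j=\lceil x\rceil$.
For $d\ge10$ we have $x^2\le d^2/4-3<s$, so $j\le k$.
Also $j^2-1\le x^2+2x\le2x^2$,
so $s+j^2-1\le d^2-2x^2$.
By Eq.~(\ref{eq:anyj}),
\[
\gamma(S)>x\left(d-\sqrt{d^2-2x^2}\right)\ge\frac{x^3}{d}=d. \qedhere
\]
\end{proof}

\begin{Rem}
The missing dimension is what makes the quantity $4/\dim S$
of Ref.~\cite{PL16} an integer.
By Proposition~\ref{Prop:all},
the corresponding divisibility fails for every $d\ge3$.
The obstruction itself persists for almost every graph,
and Corollary~\ref{Cor:null} covers
all but a fraction $O(d^{-2/3})$ of the values of $s$.
\end{Rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
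For $s\le(1-\epsilon)d^2$ with $\epsilon>0$ fixed,
almost every $s$-dimensional noncommutative graph on $\Complex^d$
requires an output dimension of order $d\sqrt s$.
For $s=k^2$ with $k\le2d/7$,
the realizable graphs first have positive measure
at output dimension exactly $k(d-k)+1$.

For example, take $d=14$ and $s=16$.
By Proposition~\ref{Prop:all},
some graphs of this dimension come from channels with output dimension $14$.
Yet all channels with output dimension at most $40$
together give only a null set of such graphs,
while output dimension $41$ gives a set with nonempty interior.

We have not determined $\gamma_*(d,s)$ in all cases.
When $s$ is not a square,
the two bounds in Theorem~\ref{Thm:threshold} differ by $k$.
When $s=k^2$ and $k>2d/7$,
Proposition~\ref{Prop:open} still gives $\gamma_*(d,s)\le k(d-k)+1$,
but our argument does not exclude a smaller output
for channels with more than $k$ Kraus operators.
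For squares of small codimension $c=d^2-s$,
this leaves a gap between the orders $c^{3/2}/d$ and $c$.
A way to close it would be to remove the term $j^2-t$
from Eq.~(\ref{eq:key}).

\end{document}
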